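# Weighted local linear composite quantile estimation with data-driven levels: asymptotically sharp worst-case efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the model $Y=m(T)+\sigma(T)\varepsilon$, Sun, Gai and Lin (2013) combine $q$ equally spaced quantile estimates with variance-minimizing weights. We show that, for any prescribed levels, such a combination has worst-case efficiency zero relative to local linear least squares, and that optimizing the levels removes this defect. Let $W_q$ be the worst ratio of the optimized asymptotic variance to that of least squares, over all finite-variance error laws whose density is continuous and positive on an open interval and zero elsewhere. We prove that
$$W_q=1+\frac{\sqrt3\,\pi/2+o(1)}{q^2},\qquad 2\le W_2\le\frac4{\pi^2-8},\qquad W_{19}\le\frac{13}{12}.$$
An estimator that learns both levels and weights is asymptotically normal, with the optimized variance and the least squares bias. This requires twice continuously differentiable $m$ and $\sigma$ and a slowly refined grid of candidate levels. An explicit grid suffices under a local Hölder and growth condition on the error density.

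*Keywords:* Nonparametric regression; Composite quantile regression; Asymmetric errors; Optimal spacing; Worst-case efficiency

## 1. Introduction

Local linear least squares is a standard estimator of a regression function (Fan and Gijbels, 1996), but it can be inefficient when the errors are not normal. Composite quantile regression (CQR) seeks to gain in such cases while losing little in the others. Zou and Yuan (2008) introduced it for the slopes of a linear model. As the number $q$ of levels grows, its relative efficiency tends to that of the Wilcoxon estimator, whose infimum is $0.864$ (Hodges and Lehmann, 1956). Kai, Li and Zou (2010) developed a local version for symmetric errors. Sun, Gai and Lin (2013) dispensed with symmetry by weighting the estimates at the levels $k/(q+1)$. They proved asymptotic normality and found the optimal weights.

Related work follows two lines. The first seeks full adaptation at a given smooth error law. Zhao and Xiao (2014) let the number of optimally weighted quantiles grow, Jin, Su and Xiao (2015) use local profile likelihood, and Young, Shah and Samworth (2026) use an estimated conditional score. The second line concerns the placement of the levels. For a given distribution this is the optimal spacing problem (Ogawa, 1951; Eubank, 1981), which is closely related to quantization for estimation (Farias and Brossier, 2013). In local CQR, Chen and Lin (2022) shift an equally spaced set of levels.

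These results do not say what a *finite* number of quantiles guarantees over *all* error laws. A limit in $q$ at each fixed law does not settle the question, because a finite-variance law can have arbitrarily slowly decaying quantization error. We have not found an earlier guarantee of this kind.

In this paper we choose the levels, as well as the weights, from the data. Under the conditions in the Appendix, the estimator is asymptotically normal and its variance factor is the infimum over all choices of $q$ levels. We then bound this factor uniformly over finite-variance laws with a continuous positive density on an interval. The worst-case efficiency rises from zero to at least $46.7\%$ with two levels and at least $92.3\%$ with nineteen. The worst-case loss is asymptotic to $\sqrt3\pi/(2q^2)$, and the normal law is asymptotically least favourable. These are results about combinations of quantiles. We do not claim a smaller variance than score-based methods at a given smooth law.

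Section 2 reviews the weighted estimator and introduces ours. Section 3 states the asymptotic results, and Section 4 evaluates the bounds numerically. Conditions and proofs are collected in the Appendix.

## 2. Methodology

We observe independent copies $(T_i,Y_i)$, $i\le n$, from
$$Y=m(T)+\sigma(T)\varepsilon,$$
where $T$ has density $f_T$ and is independent of $\varepsilon\sim F$. The target is $m(t_0)$.

Let $\mathcal F$ be the class of laws with mean zero and variance one whose density $f$ is continuous and positive on an open interval $S$, possibly unbounded, and zero elsewhere. For $F\in\mathcal F$, write $Q=F^{-1}$ and $D=Q'=1/(f\circ Q)$. For a kernel $K$, put $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2$.

### 2.1. Weighted local linear CQR

Take levels $\boldsymbol\tau=(\tau_1<\dots<\tau_q)$ in $(0,1)$, with $q\ge2$. The conditional $\tau_k$-quantile is $m(t)+\sigma(t)Q(\tau_k)$. A weighted sum of these quantiles equals $m(t)$ if
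$$\sum_k\omega_k=1,\qquad \sum_k\omega_kQ(\tau_k)=0. \tag{2.1}$$
The asymptotic variance of the corresponding estimator, divided by that of local linear least squares with the same kernel and bandwidth, is
$$R(\boldsymbol\tau,\omega;F)=\sum_{k,l}\omega_k\omega_lD(\tau_k)D(\tau_l)(\tau_k\wedge\tau_l-\tau_k\tau_l). \tag{2.2}$$
We call the reciprocal of this factor the efficiency. Let $R(\boldsymbol\tau;F)$ be the minimum of (2.2) subject to (2.1). The optimal factor of Sun, Gai and Lin is $R(\boldsymbol\tau^0;F)$, where $\tau_k^0=k/(q+1)$. Define
$$R_q(F)=\inf_{\boldsymbol\tau}R(\boldsymbol\tau;F),\qquad R_\infty(F)=\inf_qR_q(F),\qquad W_q=\sup_{F\in\mathcal F}R_q(F).$$
Zero weights are allowed, so $R_q(F)$ and $W_q$ are nonincreasing in $q$.

### 2.2. Data-driven levels and weights

Let $\rho_\tau(r)=r(\tau-1\{r<0\})$, and let $\hat a_\tau(t)$ be the intercept of a minimizer of
$$\sum_i\rho_\tau\{Y_i-a-b(T_i-t)\}\,K\{(T_i-t)/h\}.$$
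Each level has its own slope, because the quantile curves need not be parallel. Let $\hat m_{\rm ls}(t)$ be the local linear least squares estimator with the same $K$ and $h$.

**Step 1.** Take the grid $\mathcal G_M=\{1/M,\dots,(M-1)/M\}$, where $M>q$. Put $L=\lfloor h^{-1/2}\rfloor$, $u_j=t_0+2jh$ and $\delta_n=(nh)^{-1/4}/(4M)$. Compute
$$\hat Q(\tau)=\frac1L\sum_{j=1}^L\{\hat a_\tau(u_j)-\hat m_{\rm ls}(u_j)\},\qquad \hat D(\tau)=\frac{\hat Q(\tau+\delta_n)-\hat Q(\tau)}{\delta_n}.$$

**Step 2.** Substitute $\hat Q,\hat D$ for $Q,D$. Minimize (2.2), subject to (2.1), over the weights and the $q$-element subsets of $\mathcal G_M$. Denote a minimizer by $(\hat{\boldsymbol\tau},\hat\omega)$.

**Step 3.** Set
$$\hat m(t_0)=\sum_{k=1}^q\hat\omega_k\,\hat a_{\hat\tau_k}(t_0).$$
If Step 2 has no solution, use $\hat m_{\rm ls}(t_0)$.

The subtraction in Step 1 cancels the smoothing bias due to $m$. What remains estimates a multiple of $Q$, and the multiple does not affect Step 2. The use of data outside the central window to remove a plug-in bias parallels the outrigger idea of Young, Shah and Samworth (2026).

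## 3. Asymptotic properties

### 3.1. Asymptotic normality

Conditions (C1)–(C3) of the Appendix require $F\in\mathcal F$, twice continuously differentiable $m$ and $\sigma$, and standard properties of the design, kernel and bandwidth. Condition (C4) limits the growth of $M$.

**Theorem 1.** *Under (C1)–(C4),*
$$\sqrt{nh}\Big\{\hat m(t_0)-m(t_0)-\tfrac12\mu_2m''(t_0)h^2\Big\}\xrightarrow{d}N\Big(0,\frac{\nu_0\sigma^2(t_0)}{f_T(t_0)}\,R\Big),$$
*where*

*(a) $R=\min_{\boldsymbol\tau\subset\mathcal G_M}R(\boldsymbol\tau;F)$ if $q$ and $M$ are fixed;*

*(b) $R=R_q(F)$ if $q$ is fixed and $M\to\infty$;*

*(c) $R=R_\infty(F)$ if $q\to\infty$.*

*If $R=0$, the limit is the point mass at zero.*

For $M=q+1$, part (a) gives the optimal factor of Sun, Gai and Lin, with estimated weights. Any multiple of $q+1$ gives a factor at least as small.

### 3.2. Worst-case relative efficiency

The next two theorems measure the gain from choosing the levels.

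**Theorem 2.**

*(a) For every $q\ge2$ and every prescribed $\boldsymbol\tau$, $\sup_{F\in\mathcal F}R(\boldsymbol\tau;F)=\infty$. This remains true for smooth symmetric densities.*

*(b) $2\le W_2\le4/(\pi^2-8)<2.14$.*

*(c) Suppose that $0<\zeta\le1$ and*
$$q\ \ge\ 4+\frac{\log\{25(1+\zeta)/(2\zeta^2)\}}{2\operatorname{arsinh}\sqrt{4\zeta/5}}. \tag{3.1}$$
*Then every $F\in\mathcal F$ admits $q$ levels and nonnegative weights that satisfy (2.1) and $R(\boldsymbol\tau,\omega;F)\le1+\zeta$. In particular, $W_q\le1+\zeta$.*

Our main result gives the exact order and constant of the loss.

**Theorem 3.** *Let $\Phi$ be the standard normal law. Then*
$$\lim_{q\to\infty}q^2(W_q-1)=\lim_{q\to\infty}q^2\{R_q(\Phi)-1\}=\kappa:=\frac{\sqrt3\,\pi}{2}.$$
*For equally spaced levels, in contrast, $R(\boldsymbol\tau^0;\Phi)-1\ge\{1+o(1)\}/(q\log q)$.*

The limit at $\Phi$ comes from classical quantization theory. The new assertion is the matching upper bound over all of $\mathcal F$. To leading order, no amount of skewness, multimodality, roughness or tail weight in this class costs more than normality does.

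Finally, we identify the laws for which finitely many levels strictly improve on least squares. Let $\gamma_\alpha$ denote a gamma variable with shape $\alpha$ and scale one.

**Theorem 4.** *For $F\in\mathcal F$ we have $R_\infty(F)\le1$. Equality holds exactly when $F$ is normal or is the law of $\pm(\gamma_\alpha-\alpha)/\sqrt\alpha$ for some $\alpha>0$. For every other $F\in\mathcal F$, $R_q(F)<1$ for all sufficiently large $q$.*

The exceptional laws are the equality cases of a Cramér–Rao inequality. They explain why the proof of Theorem 3 must control the whole gamma family.

## 4. Numerical values of the bounds

The table follows from Theorem 2. Its last four columns use (3.1) with $\zeta=0.35,\ 1/7,\ 1/12,\ 0.01$.

| Worst-case efficiency over $\mathcal F$ | $q=2$ | $q=9$ | $q=14$ | $q=19$ | $q=70$ |
|---|---|---|---|---|---|
| Equally spaced levels, optimal weights | 0 | 0 | 0 | 0 | 0 |
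| Optimized levels and weights, at least | 0.467 | 0.740 | 0.875 | 0.923 | 0.990 |

Like the Hodges–Lehmann bound, these figures concern limiting variances. The convergence in Theorem 1 is for each fixed $F$, and we make no finite-sample claim. The exact value of $W_q$ at a given $q$ remains open.

## Appendix

### A.1. Conditions

**(C1)** $F\in\mathcal F$.

**(C2)** Near $t_0$, $m$ and $\sigma$ are twice continuously differentiable, $f_T$ is continuous, and $\sigma$ and $f_T$ are positive.

**(C3)** $K$ is a bounded symmetric density vanishing outside $(-1,1)$. For some $c,C>0$, $n^{-1+c}\le h\le Cn^{-1/5}$.

**(C4)** Put $I_n=[1/(2M),1-1/(2M)]$ and $\Lambda_n=M+\max_{I_n}(|Q|+D+1/D)$. Let $\varpi_n$ be the modulus of continuity of $f$ on $Q(I_n)$. For all $r,s>0$,
$$\Lambda_n^r\{n^{-s}+\varpi_n(n^{-s})\}\to0.$$

For every $F\in\mathcal F$, (C4) holds for fixed $M$. By a diagonal argument, it also holds when $M\to\infty$ slowly enough, at a rate depending on $F$.

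The explicit choice $M=\lceil\log n\rceil$ satisfies (C4) under the following condition. On $Q([\delta,1-\delta])$, the functions $f$ and $1/f$, and a Hölder constant of $f$ with some fixed exponent, are bounded by a power of $1/\delta$. Neither the exponent nor the power need be known. This covers the standardized normal, Laplace, gamma, beta, lognormal and finite-variance Student laws.

Auxiliary notation below is local to each proof.

### A.2. Proof of Theorem 1

Write $N=nh$, $\Lambda=\Lambda_n$ and $\sigma_i=\sigma(T_i)$. The symbol $e_n$ denotes a deterministic sequence, possibly changing between lines, such that $\Lambda^re_n\to0$ for every $r$. Let $\ell_{ij}$ be the local linear least squares weights at $u_j$, for $0\le j\le L$.

By Bernstein's inequality, the following hold with probability tending to one, uniformly in $j$. Each window contains $O(N)$ points, and the empirical moments of $K$ and $K^2$ up to order three converge to their usual limits. We condition on such designs. Then $|\ell_{ij}|\le C/N$, $\sum_i\ell_{ij}=1$, and
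$$N\sum_i\ell_{i0}^2\to\frac{\nu_0}{f_T(t_0)},\qquad \sum_i\ell_{i0}m(T_i)=m(t_0)+\tfrac12\mu_2m''(t_0)h^2+o(h^2). \tag{A.1}$$

We first prove a Bahadur expansion by the usual convexity argument. Put $\mathcal T=\mathcal G_M\cup(\mathcal G_M+\delta_n)$ and $\xi_\tau(x)=D(\tau)[\tau-1\{x\le Q(\tau)\}]$.

**Lemma 1.** *For $\tau\in\mathcal T$ and $0\le j\le L$,*
$$\hat a_\tau(u_j)=\sum_i\ell_{ij}\big[m(T_i)+\sigma_i\{Q(\tau)+\xi_\tau(\varepsilon_i)\}\big]+r_{j\tau},$$
*where $\sum_\tau|r_{0\tau}|+L^{-1}\sum_{j\ge1}\sum_\tau|r_{j\tau}|=O_p(e_nN^{-1/2})$.*

*Proof.* Fix $u=u_j$ and $c=Q(\tau)$, and put $g=m+c\sigma$. Define $K_i=K\{(T_i-u)/h\}$, $z_i=(1,(T_i-u)/h)^\top$ and
$$d_i=g(T_i)-g(u)-g'(u)(T_i-u).$$
Within the window, $|d_i|\le C\Lambda h^2\le C\Lambda N^{-1/2}$. In the coordinates $\theta=(a-g(u),\,h(b-g'(u)))^\top$, a subgradient of the objective divided by $N$ is
$$U(\theta)=N^{-1}\sum_iK_iz_i\big[1\{\varepsilon_i\le c+(z_i^\top\theta-d_i)/\sigma_i\}-\tau\big].$$

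Let $|\theta|\le N^{-2/5}$. For large $n$ all thresholds lie in $Q(I_n)$, since $c$ is at distance at least $1/(4\Lambda^2)$ from its boundary. Each indicator differs from $1\{\varepsilon_i\le c\}$ with probability $O(\Lambda N^{-2/5})$.

Cover the range of $\theta$ by squares of side $1/N$. On each square, bracket the indicators by their extreme values; the brackets have mean width $O(\Lambda/N)$. By Bernstein's inequality, the centred increments contribute $O(N^{-3/5})$ to $U(\theta)$, except with probability $O\{\exp(-c'N^{1/5}/\Lambda)\}$ per square. A union bound makes this uniform in $\theta$, $j$ and $\tau$.

Linearizing $F$ by (C4), and using $\sigma_i=\sigma(u)+O(h)$, gives
$$U(\theta)=\frac{f(c)}{\sigma(u)}\,\Omega(\theta-\theta^0)+O\{e_n(|\theta|+N^{-1/2})\}.$$
Here $\Omega=N^{-1}\sum_iK_iz_iz_i^\top$ is uniformly positive definite, and
$$\theta^0=(N\Omega)^{-1}\sum_iK_iz_i\{d_i+\sigma(u)\xi_\tau(\varepsilon_i)\}.$$
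We have $E|\theta^0|\le C\Lambda N^{-1/2}$. By Hoeffding's inequality, $|\theta^0|\le N^{-2/5}/2$ for all $j,\tau$ with probability tending to one.

Since $f(c)\ge1/\Lambda$, for a large constant $C'$ we have $(\theta-\theta^0)^\top U(\theta)>0$ on the circle
$$|\theta-\theta^0|=C'\Lambda e_n(|\theta^0|+N^{-1/2}).$$
By convexity, every minimizer lies inside this circle.

The first coordinate of $\theta^0$ is $\sum_i\ell_{ij}\{g(T_i)+\sigma(u)\xi_\tau(\varepsilon_i)\}-g(u)$. Replacing $\sigma(u)$ by $\sigma_i$ changes it by $O(\Lambda hN^{-1/2})$ in $L^2$. Summing over the at most $2M$ levels, averaging over $j$ and applying Markov's inequality completes the proof. ∎

Let $s_n=L^{-1}\sum_{j\ge1}\sum_i\ell_{ij}\sigma_i$, which tends to $\sigma(t_0)$. By Lemma 1,
$$\hat Q(\tau)-s_nQ(\tau)=\frac1L\sum_{j\ge1}\sum_i\ell_{ij}\sigma_i\{\xi_\tau(\varepsilon_i)-\varepsilon_i\}+\frac1L\sum_{j\ge1}r_{j\tau}.$$
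The windows are disjoint, so the first term is centred with variance $O\{\Lambda^2/(LN)\}$. Also, $D$ varies by at most $\Lambda^2\varpi_n(\Lambda\delta_n)$ on $[\tau,\tau+\delta_n]$. Hence
$$\max_{\mathcal T}|\hat Q/s_n-Q|=O_p(e_nN^{-1/2}),\qquad \max_{\mathcal G_M}|\hat D/s_n-D|=O_p(e_n). \tag{A.2}$$
Division by $s_n$ does not affect Step 2.

For $\boldsymbol\tau\subset\mathcal G_M$, let $\Sigma$ be the matrix of the quadratic form (2.2), and let $Z$ have rows $(1,Q(\tau_k))$. The optimal weights are
$$\Sigma^{-1}Z(Z^\top\Sigma^{-1}Z)^{-1}(1,0)^\top.$$
The matrix $(\tau_k\wedge\tau_l-\tau_k\tau_l)$ has norm at most $M$, and its tridiagonal inverse has norm at most $4M$. Distinct grid quantiles differ by at least $\Lambda^{-2}$. Thus $\Sigma$, $Z^\top Z$ and their inverses have norms bounded by a fixed power of $\Lambda$.

By (A.2), the estimated weights and minimum values are therefore within $O_p(e_n)$ of the true ones, uniformly in $\boldsymbol\tau$. Consequently $|\hat\omega|\le\Lambda^C$ with probability tending to one, and
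$$R(\hat{\boldsymbol\tau},\hat\omega;F)=\min_{\boldsymbol\tau\subset\mathcal G_M}R(\boldsymbol\tau;F)+o_p(1)\xrightarrow{p}R.$$
In cases (b) and (c), the last step uses the continuity of $R(\cdot\,;F)$ for each fixed number of levels.

Since $\sum_k\hat\omega_k\hat Q(\hat\tau_k)=0$, (A.2) also gives $\sum_k\hat\omega_kQ(\hat\tau_k)=o_p(N^{-1/2})$. With $\hat\psi=\sum_k\hat\omega_k\xi_{\hat\tau_k}$, Lemma 1 yields
$$\hat m(t_0)=\sum_i\ell_{i0}m(T_i)+\sum_i\ell_{i0}\sigma_i\hat\psi(\varepsilon_i)+o_p(N^{-1/2}).$$
Condition further on the windows $j\ge1$. The variables $\hat\psi(\varepsilon_i)$ in the central window are then independent and centred, with variance $R(\hat{\boldsymbol\tau},\hat\omega;F)$. They are bounded by $\Lambda^C=o(\sqrt N)$. The Lindeberg theorem and (A.1) finish the proof. ∎

### A.3. A variational formula

Let $\mathcal S_p$ be the set of step functions with at most $p$ jumps, ignoring values at the jump points. For $\psi=b_0+\sum_kb_k1\{x>c_k\}$, define
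$$A(\psi)=\sum_kb_kf(c_k),\qquad B(\psi)=\sum_kb_kc_kf(c_k),\qquad G(\psi)=2A(\psi)-E\psi(\varepsilon)^2.$$
The functionals $A$ and $B$ are linear, and $G$ is concave. Up to sign, $G$ is the score matching objective used by Feng et al. (2024).

Jumps outside $S$ can be absorbed into $b_0$. Put $\tau_k=F(c_k)$ and $\omega_k=b_kf(c_k)$. Then (2.1) reads $A=1$, $B=0$, and (2.2) equals $\operatorname{var}\psi(\varepsilon)$. Maximizing $G(s\psi+t)$ over real $s,t$ gives $A(\psi)^2/\operatorname{var}\psi(\varepsilon)$. Hence
$$1/R_q(F)=\sup\{G(\psi):\psi\in\mathcal S_q,\ B(\psi)=0\}. \tag{A.3}$$

We shall construct random step functions and then remove the randomness, in the manner of the Shapley–Folkman lemma. The tool is a standard property of basic solutions of linear programs.

**(LP)** Restrict a product of $J$ simplices by $r$ further linear equalities or inequalities. If the resulting set is nonempty, any linear function attains its maximum there at a point with at most $J+r$ positive coordinates.

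### A.4. Proof of Theorem 2

**Part (a).** Add smooth nonnegative bumps of height $H$ and width $H^{-2}$ to the derivative of $\Phi^{-1}$, symmetrically at the points $\tau_k$ and $1-\tau_k$. The variance of the resulting law tends to one as $H\to\infty$. After standardization, $D(\tau_k)\ge H/2$ for all $k$ and large $H$. The matrix $(\tau_k\wedge\tau_l-\tau_k\tau_l)$ is positive definite and $\sum\omega_k^2\ge1/q$. So (2.2) is at least a positive constant times $H^2$.

**Part (b), upper bound.** Let $r=R_2(F)^{1/2}$, which we may assume positive, and let $s=\sqrt{F(1-F)}/f$ on $S$. For quantiles $c_1<0<c_2$, the weights in (2.1) are positive. The triangle inequality gives $r\le\omega_1s(c_1)+\omega_2s(c_2)$, that is,
$$\frac{s(c_1)-r}{c_1}\le\frac{s(c_2)-r}{c_2}.$$
Hence there is a real $\beta$ with $s(x)\ge r+\beta x$ on $S$.

Let $\Theta$ have density $\frac12\cos\theta$ on $(-\pi/2,\pi/2)$, a law that also arises for one-bit quantizers (Chen and Varshney, 2010). Its variance is $v=\pi^2/4-2$, and its moment generating function is
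$$\mathcal M(\beta)=\frac{\cosh(\pi\beta/2)}{1+\beta^2}.$$
Put $X(\theta)=Q\{(1+\sin\theta)/2\}$. Then $X(\Theta)\sim F$ and $X'=s(X)\ge r+\beta X$. The centred solution of $X_0'=r+\beta X_0$ is the increasing function
$$X_0(\theta)=\frac r\beta\Big\{\frac{e^{\beta\theta}}{\mathcal M(\beta)}-1\Big\},$$
read as $r\theta$ if $\beta=0$.

The function $e^{-\beta\theta}(X-X_0)$ is nondecreasing. So $X-X_0$, which has mean zero, changes sign at most once, from negative to positive. Since $X+X_0$ is increasing, $E(X-X_0)(X+X_0)\ge0$, and thus $EX_0^2\le1$.

It remains to prove $EX_0^2\ge vr^2$. This is clear for $\beta=0$. Otherwise put $z=\beta^2$ and
$$\phi(z)=\mathcal M(\beta)^{-2}=\prod_{k\ge1}\{1+z/(2k+1)^2\}^{-2}.$$
This function is completely monotone, so $\phi'''\le0$. Moreover $\phi'(0)=-v$ and
$$\phi''(0)/2=v^2/2+\pi^4/96-1<0.124<2-4v.$$
Thus $\phi(z)\le1-vz+(2-4v)z^2$. The double angle formula now gives
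$$\frac{EX_0^2}{r^2}=\frac{\mathcal M(2\beta)\mathcal M(\beta)^{-2}-1}{z}=\frac{1+2z^2-\phi(z)}{z(1+4z)}\ge v.$$
Therefore $r^2\le1/v=4/(\pi^2-8)$.

**Part (b), lower bound.** Fix $0<\delta<1$. Take a convex $C^1$ function $k$ on $[0,\infty)$ with $k(y)=y$ for $y\le1/\delta$ and $k'(y)=1/\delta$ for $y\ge2/\delta$. For $s>0$ put
$$V(\theta)=\exp[-k\{s(\pi/2-\theta)\}].$$
The standardized law $F$ of $V(\Theta)$ belongs to $\mathcal F$. By dominated convergence, as $s\to\infty$,
$$EV(\Theta)^j\sim\frac1{2s^2}\int_0^\infty ye^{-jk(y)}\,dy,\qquad j=1,2.$$
In particular, $\mu=EV(\Theta)\to0$. The function $g=V'/V$ is nonincreasing and at least $s$. For large $s$, it equals $s/\delta$ wherever $V\le\mu$.

Take two quantiles $V_1<V_2$ of $V(\Theta)$, with corresponding values $g_1,g_2$ and weights satisfying (2.1). Put $p_j=\omega_jV_j$, so that $p_1+p_2=\mu$. Then $\{R(\boldsymbol\tau;F)\operatorname{var}V(\Theta)\}^{1/2}$ is the standard deviation of $p_1g_1Z_1+p_2g_2Z_2$, where $Z_1,Z_2$ have unit variance and positive correlation. There are two cases.

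- If $V_1\le\mu\le V_2$, then $p_1,p_2\ge0$. The standard deviation is at least $\max(p_1s/\delta,\,p_2s)\ge(1-\delta)s\mu$.
- Otherwise, the quantile nearer to $\mu$ has positive weight and the other has negative weight. The nearer one has a value of $g$ at least as large. By the triangle inequality, the standard deviation is at least $s\mu$.

Letting $s\to\infty$ gives
$$W_2\ge(1-\delta)^2\,\frac{\big(\int ye^{-k(y)}dy\big)^2}{2\int ye^{-2k(y)}dy}.$$
The right side tends to $2$ as $\delta\to0$.

**Part (c).** We pair positive and negative errors as in the two-point decomposition of a centred law (Pinelis, 2009). For $0\le s<s^*=E\max(\varepsilon,0)$, define $x_\pm(s)\ge0$ by
$$\int_0^{x_+}x\,dF=\int_{-x_-}^0|x|\,dF=s.$$
Then $\pi(ds)=(1/x_++1/x_-)\,ds$ is a probability measure. The product $Z=x_+x_-$ increases continuously from zero, and $\int Z\,d\pi=E\varepsilon^2=1$.

Put
$$z_0=\frac\zeta5,\qquad z_1=\frac{5(1+\zeta)}{2\zeta},\qquad \log\rho=2\operatorname{arsinh}\sqrt{4\zeta/5}.$$
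Let $Z(s_0)=z_0$ and $s_1=\sup\{s:Z(s)\le z_1\}$. The values $x_\pm(s_1)$, taken as limits if necessary, are finite.

Partition $[-x_-(s_1),x_+(s_1)]$ at nodes $v_0<\dots<v_p$ as follows. Use the two central cells $[-x_-(s_0),0]$ and $[0,x_+(s_0)]$. Divide the rest into as few cells as possible whose endpoints have ratio at most $\rho$ in absolute value. By (3.1),
$$p\le3+\lceil\log(z_1/z_0)/\log\rho\rceil\le q-1.$$

Let $C_j$ be independent and uniform on $(v_{j-1},v_j)$, and set
$$\Psi(x)=v_0+\sum_j(v_j-v_{j-1})1\{x>C_j\}.$$
With $t=\pi\{s>s_1\}$, we have $EA(\Psi)=1-t$ and $EB(\Psi)=\int_{v_0}^{v_p}x\,dF=0$.

On the $j$th cell, $E\Psi(x)^2=(v_{j-1}+v_j)x-v_{j-1}v_j$. We bound $E\Psi(\varepsilon)^2$ region by region.

- The central cells contribute $s_0\{x_+(s_0)+x_-(s_0)\}\le z_0\,\pi\{s\le s_0\}\le z_0$.
- On the other cells, $E\Psi(x)^2\le x^2(1+\rho)^2/(4\rho)=(1+4\zeta/5)x^2$.
- Outside $[v_0,v_p]$, $\Psi(x)^2\le x^2$. This region contributes at least $z_1t$ to $E\varepsilon^2$.

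Hence
$$E\Psi(\varepsilon)^2\le z_0+1+\tfrac45\zeta-\tfrac45\zeta z_1t=(1+\zeta)(1-2t).$$
For $\Psi_1=\Psi/(1+\zeta)$ this gives $EG(\Psi_1)\ge1/(1+\zeta)$ and $EB(\Psi_1)=0$.

Since $\Psi^2=v_0^2+\sum_j(v_j^2-v_{j-1}^2)1\{x>C_j\}$, both $G(\Psi_1)$ and $B(\Psi_1)$ are sums of integrable functions of the individual $C_j$. The mean of an integrable random vector lies in the convex hull of its values. So each $C_j$ can be given a finitely supported law without changing either expectation.

By (LP), these laws can then be chosen with at most $p+1\le q$ support points in total, keeping $EB=0$ and not decreasing $EG$. The mean function $E\Psi_1$ is now a nondecreasing member of $\mathcal S_q$ with $B=0$. By concavity it has $G\ge1/(1+\zeta)$. The correspondence in Section A.3 supplies the levels and the nonnegative weights. ∎

### A.5. Proof of Theorem 3

**Lower bounds.** For $F=\Phi$ we have $A(\psi)=E\varepsilon\psi(\varepsilon)$, so
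$$G(\psi)=1-E\{\varepsilon-\psi(\varepsilon)\}^2.$$
We use the following quantization theorem (Graf and Luschgy, 2000, Theorem 6.2). If a real variable has density $f$ and a finite moment of some order above two, then its least mean squared approximation error by an $r$-valued function is asymptotic to $(\int f^{1/3})^3/(12r^2)$.

For the normal density, $(\int f^{1/3})^3=12\kappa$. A member of $\mathcal S_q$ takes at most $q+1$ values, so (A.3) gives $R_q(\Phi)\ge1+\{\kappa+o(1)\}q^{-2}$.

With equally spaced levels, $\psi$ is constant on each tail beyond $\pm c$, where $c=\Phi^{-1}\{q/(q+1)\}$. These tails contribute at least $2(q+1)^{-1}\operatorname{var}(\varepsilon\mid\varepsilon>c)$ to the squared error. Since $\operatorname{var}(\varepsilon\mid\varepsilon>c)\sim c^{-2}\sim1/(2\log q)$, the last assertion of the theorem follows.

**Upper bound.** We use three lemmas. The first replaces the constraint $B=0$ by a multiplier, at the cost of $O(\sqrt p)$ additional levels.

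**Lemma 2.** *Let $p\ge1$, and suppose that $\sup_{\mathcal S_p}(G+2\lambda B)\ge e$ for every real $\lambda$. Then $1/R_q(F)\ge e$ whenever $q\ge p+5\lceil\sqrt p\rceil$.*

*Proof.* Let $\phi(y)$ be the supremum of $EG(\Psi)$ over finitely supported random elements $\Psi$ of $\mathcal S_p$ with $EB(\Psi)=y$. This function is concave. It exceeds $-\infty$ everywhere, because $B$ takes every real value on $\mathcal S_1$.

If $\phi(0)<e$, then $\phi$ is finite everywhere and has a supergradient $-2\lambda$ at zero. This gives $G+2\lambda B\le\phi(0)<e$ on $\mathcal S_p$, a contradiction. So, for any $e'<e$, some mixture has $EB=0$ and $EG>e'$. By (LP), a mixture of two functions $\psi_0,\psi_1$ suffices.

Put $J=\lceil\sqrt p\rceil$. Cut the line, away from the jumps, into intervals $I_1,\dots,I_J$, each containing at most $2J$ jump points of the two functions. Let $n_{ij}$ count the jumps of $\psi_i$ in $I_j$. For $t\in[0,1]^J$, define $\psi^t=(1-t_j)\psi_0+t_j\psi_1$ on $I_j$.

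The quantity $B(\psi^t)$, which includes the jumps at the cuts, is affine in $t$. Since $G(\psi)=\sum_jG(\psi1_{I_j})$, concavity gives
$$G(\psi^t)\ge\sum_j\{(1-t_j)G(\psi_01_{I_j})+t_jG(\psi_11_{I_j})\}.$$
Maximize the right side subject to
$$B(\psi^t)=0,\qquad\sum_j\{(1-t_j)n_{0j}+t_jn_{1j}\}\le p.$$
The original mixture provides a feasible constant vector with value above $e'$. By (LP), some maximizer has at most two fractional coordinates. Its function $\psi^t$ has at most $p+4J+(J-1)$ jumps. Now apply (A.3) and let $e'\uparrow e$. ∎

To treat all multipliers at once, we index the gamma family by a compact interval. For $a\in[0,1]$, put $b=1-a$ and $w(x)=a+bx$. For $a<1$, let $\alpha=a/b^2$ and let $p_a$ be the density of $b(\gamma_{\alpha+1}-\alpha)$. Let $p_1$ be the standard normal density.

Each $p_a$ is positive on $\{w>0\}$ and carried by that set. Its mean is $b$, and its $j$th cumulant is $(j-1)!\,(ab^{j-2}+b^j)$ for $j\ge2$. All its moments are therefore continuous in $a\in[0,1]$.

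For $a>0$, the function $g_a=ap_a/w$ is the density of $b(\gamma_\alpha-\alpha)$, or the normal density if $a=1$. It satisfies Stein's identity
$$\int(w\eta'-x\eta)\,g_a\,dx=0\quad\text{for every polynomial }\eta. \tag{A.4}$$

The next lemma constructs a polynomial that will set the permitted rounding variance at each point.

**Lemma 3.** *For each $\delta>0$ there are finitely many triples $(P,d,\beta)$ with the following properties. In each triple, $P$ is a polynomial with $P\ge c(1+x^4)$ for some $c>0$, $d$ is an integer with $2d>\deg P+1$, and $\beta>0$. For every $a\in(0,1]$, one of the polynomials*
$$H(x)=w(x)P(x)+\beta(x^2+x^{2d})$$
*satisfies*
$$\int_{w>0}H^{-1/2}\,dx\le1,\qquad \bar H:=\int Hg_a\,dx\le(12\kappa+\delta)\,a. \tag{A.5}$$

*Proof.* Fix $a\in[0,1]$, and put $J=\int_{w>0}(p_a/w)^{1/3}$. For $a=1$, $J^3=12\kappa$. For $a<1$, direct integration, Gauss's triplication formula and the log-convexity of $\Gamma$ give
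$$J^3=\frac{3^{\alpha+2}\,\Gamma(\frac{\alpha+2}3)^3}{\Gamma(\alpha+1)}=12\kappa\,\frac{\Gamma(\frac{\alpha+2}3)^2}{\Gamma(\frac{\alpha+1}3)\,\Gamma(\frac{\alpha+3}3)}\le12\kappa.$$

The function $s=Jw^{-1/6}p_a^{-1/3}$ satisfies $\int s^2p_a=J^3$ and $\int_{w>0}w^{-1/2}s^{-1}=1$. Since $p_a$ has an exponential moment, polynomials are dense in $L^2(p_a)$. Choose polynomials $s_j\to s$ in $L^2(p_a)$ and almost everywhere on $\{w>0\}$.

Set $P=s_j^2+c(1+x^4)$. Take first $c$ small, then $j$ large, then $d$ with $2d>\deg P+1$, and finally $\beta$ small. Using dominated convergence for the first integral, we obtain
$$\int_{w>0}(wP)^{-1/2}<1,\qquad \int\big[P+\beta\{1+(2d-1)x^{2d-2}\}\big]p_a<12\kappa+\delta. \tag{A.6}$$

For a fixed triple, both integrals are continuous in $a$. For the second, this follows from the continuity of the moments. For the first, substitute $x=\sqrt a\,r+br^2/4$ to obtain
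$$\int_{r>-2\sqrt a/b}P(\sqrt a\,r+br^2/4)^{-1/2}\,dr.$$
If $r\ge1$, then $x\ge r/4$. If $-2\sqrt a/b<r\le-1$, then $\sqrt a>2/5$ and $|x|\ge\sqrt a\,|r|/2\ge|r|/5$. So the integrand is at most $C/(1+r^2)$, uniformly in $a$, and continuity follows.

Thus (A.6) holds on a neighbourhood of the chosen $a$. Finitely many such neighbourhoods cover $[0,1]$. For $a>0$, (A.4) shows that the second integral in (A.6) equals $\bar H/a$. Since $H\ge wP$, (A.5) follows. ∎

**Lemma 4.** *For each $\delta\in(0,1)$ there is $p_0$ such that, for all $p\ge p_0$, $F\in\mathcal F$ and $\lambda\in\mathbb R$,*
$$\sup_{\mathcal S_p}(G+2\lambda B)\ge1-(12\kappa+\delta)\,t,\qquad\text{where }t=\frac{1+2\delta}{12(1-\delta)p^2}.$$

*Proof.* Replacing $\varepsilon$ by $-\varepsilon$ and $\psi(x)$ by $-\psi(-x)$ preserves $G$ and reverses the sign of $B$. So assume $\lambda\ge0$. Choose $a\in(0,1]$ with $b=\lambda\sqrt a$, and take $H$ from Lemma 3.

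The construction below does not involve $F$. As there are only finitely many triples, all constants and all limits as $t\to0$ are uniform in $a$.

*Step 1: a corrected linear score.* The operator $\eta\mapsto w\eta'-x\eta$ sends $x^j$ to $-x^{j+1}+jwx^{j-1}$. By eliminating leading terms successively, we find a polynomial $\eta$ with $\eta(0)=0$ and a number $\theta$ such that
$$2(w\eta'-x\eta)=H-\bar H-\theta x.$$
The constant term is identified by (A.4). The coefficients of $\eta$ and the number $\theta$ are uniformly bounded. The leading term of $\eta$ is $-\beta x^{2d-1}/2$.

Define
$$x_1=t^{-2/(4d-3)},\qquad x_0=\max(-x_1,-a/b),\qquad I=[x_0,x_1],$$
where $a/0=\infty$. Let $\chi(x)=x+t\eta(x)$ on $I$, and extend $\chi$ continuously by constants. Put
$$\Pi(x)=2w(x)-x^2-t(\bar H+\theta x).$$

We have $tx_1^{2d-2}\to0$. On $I$ we also have $\eta^2\le C(x^2+x^{4d-2})$ and $H\ge\beta(x^2+x^{2d})$. Hence, on $I$, $\chi'=1+o(1)$ and, for small $t$, $t\eta^2\le\delta H$. It follows that
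$$2w\chi'-\chi^2=\Pi+tH-t^2\eta^2\ge\Pi+(1-\delta)tH\quad\text{on }I. \tag{A.7}$$

We claim that
$$-\chi^2\ge\Pi\quad\text{outside }I. \tag{A.8}$$
At an endpoint equal to $\pm x_1$, we have $x^2-\chi^2\sim\beta x_1^{3/2}$, whereas $\Pi+x^2=O(x_1)$. At an endpoint equal to $-a/b$, we have $w=0$, and (A.7) applies. So the inequality holds at both endpoints.

The derivative $\Pi'=2(b-x)-t\theta$ is negative for $x\ge x_1$. It is positive for $x\le x_0$, because $b-x_0\ge1$. This proves (A.8).

*Step 2: random rounding.* We construct a random $\Psi\in\mathcal S_p$ that equals $\chi$ outside $I$ and satisfies
$$E\Psi(x)=\chi(x),\qquad \operatorname{var}\Psi(x)\le(1-\delta)tH(x)\quad\text{on }I. \tag{A.9}$$

On $I$,
$$H\ge c(w+x^2)\ge c'\min(x-x_0,1).$$
Indeed, $w\ge(x-x_0)/2$ if $b\ge1/2$, and $w+x^2\ge7/16$ if $b<1/2$.

On the first block $[x_0,x_0+t^2]$, let $\Psi$ jump once, from $\chi(x_0)$ to $\chi(x_0+t^2)$. Choose the jump point so that its image under $\chi$ is uniform between these two values. Then $\Psi(x)$ has mean $\chi(x)$ and variance at most $4t^2(x-x_0)$. So (A.9) holds on this block for small $t$.

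On the rest of $I$, $c't^2\le H\le Ct^{-2}$, and $H$ has at most $2d$ monotone pieces. We can therefore divide it into $O(\log(1/t))$ blocks $I_j$ on which $H\le(1+\delta)H_j$, where $H_j=\min_{I_j}H$. Put
$$n_j=\Big\lceil\frac{|\chi(I_j)|}{\{12(1-\delta)tH_j\}^{1/2}}\Big\rceil,\qquad\Delta_j=\frac{|\chi(I_j)|}{n_j}.$$
On $I_j$ we use subtractive dither (Schuchman, 1964). With $U$ uniform on $(0,1)$, set
$$\Psi(x)=\Delta_j\big\{\lfloor\chi(x)/\Delta_j+U\rfloor-U+\tfrac12\big\}.$$
Then $\Psi(x)-\chi(x)$ is uniform on $(-\Delta_j/2,\Delta_j/2)$, which gives (A.9).

Almost surely there are $n_j$ jumps inside $I_j$. Counting the block ends as well, and using (A.5), the total number of jumps is at most
$$\{1+o(1)\}\Big\{\frac{1+\delta}{12(1-\delta)t}\Big\}^{1/2}+O(\log(1/t)).$$
This is at most $p$ when $p$ is large.

Inside each block, the expected jump measure of $\Psi$ is $\chi'(x)\,dx$. At a block end the jump has mean zero, because both one-sided limits have mean $\chi$.

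*Step 3: averaging.* Let $\psi(x)=\Psi(\sqrt a\,x)/\sqrt a$ and $X=\sqrt a\,\varepsilon$. Then $a(1+\lambda\varepsilon)=w(X)$. Write $V(x)=\operatorname{var}\Psi(x)$. By Fubini's theorem and (A.7)–(A.9),
$$a\,E\{G(\psi)+2\lambda B(\psi)\}=E(2w\chi'-\chi^2-V)(X)\ge E\,\Pi(X)=a-t\bar H.$$
The last equality uses only $EX=0$ and $EX^2=a$. Dividing by $a$ and applying (A.5) proves the lemma. ∎

Apply Lemmas 2 and 4 with $p=q-5\lceil\sqrt q\rceil$. They give
$$\limsup_{q\to\infty}q^2(W_q-1)\le\frac{(12\kappa+\delta)(1+2\delta)}{12(1-\delta)}.$$
Let $\delta\to0$. Together with $W_q\ge R_q(\Phi)$ and the lower bound, this proves Theorem 3. ∎

### A.6. Proof of Theorem 4

Theorem 3 gives $R_\infty(F)\le1$. For the laws listed in Theorem 4,
$$(1+\lambda c)f(c)=\int_c^\infty x\,dF(x), \tag{A.10}$$
with $\lambda=0$ or $\lambda=\pm\alpha^{-1/2}$. If $B(\psi)=0$, this gives $G(\psi)=2E\varepsilon\psi(\varepsilon)-E\psi(\varepsilon)^2\le1$. So $R_\infty(F)=1$ by (A.3).

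Conversely, suppose that $R_\infty(F)=1$. On the linear space of all step functions, $G\le1$ whenever $B=0$. The supergradient argument of Lemma 2 gives a $\lambda$ with $G+2\lambda B\le1$ on this space. Rescaling $\psi$ shows that
$$|A(\psi)+\lambda B(\psi)|\le\|\psi\|_{L^2(F)}.$$
Hence $A(\psi)+\lambda B(\psi)=\int\psi s\,dF$ for some $s$ with $\|s\|_{L^2(F)}\le1$.

Constants and indicators give $\int s\,dF=0$ and $(1+\lambda c)f(c)=\int_c^\infty s\,dF$. Integrating over $c$ yields $E\varepsilon s(\varepsilon)=1$. Equality in the Cauchy–Schwarz inequality forces $s(x)=x$, so (A.10) holds.

Let $u(c)$ be the right side of (A.10). It is positive on $S$, tends to zero at both ends of $S$, and satisfies $u'/u=-c/(1+\lambda c)$. Therefore $S=\{c:1+\lambda c>0\}$. Solving the equation gives the normal density if $\lambda=0$, and
$$f(c)\propto(1+\lambda c)^{\lambda^{-2}-1}e^{-c/\lambda}$$
otherwise. The latter is a standardized gamma density or its reflection. The final assertion follows from $R_q(F)\downarrow R_\infty(F)$. ∎

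## References

Chen, H., Varshney, P.K., 2010. Performance limit for distributed estimation systems with identical one-bit quantizers. *IEEE Transactions on Signal Processing* 58, 466–471.

Chen, Y., Lin, L., 2022. Global bias-corrected divide-and-conquer by quantile-matched composite for general nonparametric regressions. arXiv:2201.12597.

Eubank, R.L., 1981. A density-quantile function approach to optimal spacing selection. *Annals of Statistics* 9, 494–500.

Fan, J., Gijbels, I., 1996. *Local Polynomial Modelling and Its Applications*. Chapman and Hall.

Farias, R.C., Brossier, J.-M., 2013. Optimal scalar quantization for parameter estimation. arXiv:1310.6945.

Feng, O.Y., Kao, Y.-C., Xu, M., Samworth, R.J., 2024. Optimal convex M-estimation via score matching. arXiv:2403.16688.

Graf, S., Luschgy, H., 2000. *Foundations of Quantization for Probability Distributions*. Springer.

Hodges, J.L., Lehmann, E.L., 1956. The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

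Jin, S., Su, L., Xiao, Z., 2015. Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory* 31, 1153–1191.

Kai, B., Li, R., Zou, H., 2010. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. *Journal of the Royal Statistical Society B* 72, 49–69.

Ogawa, J., 1951. Contributions to the theory of systematic statistics, I. *Osaka Mathematical Journal* 3, 175–213.

Pinelis, I., 2009. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electronic Journal of Probability* 14, 663–727.

Schuchman, L., 1964. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology* 12, 162–165.

Sun, J., Gai, Y., Lin, L., 2013. Weighted local linear composite quantile estimation for the case of general error distributions. *Journal of Statistical Planning and Inference* 143, 1049–1063.

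Young, E.H., Shah, R.D., Samworth, R.J., 2026. Outrigger local polynomial regression. arXiv:2603.11282.

Zhao, Z., Xiao, Z., 2014. Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. *Annals of Statistics* 36, 1108–1126.
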